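# The flow–cut gap of the cubic lattice with unit capacities is at least a constant multiple of $\sqrt[8]{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for every $d\ge 3$ there are demands on the grid $\{1,\dots,m\}^d$, with every edge of capacity one, for which the sparsest cut exceeds the maximum concurrent flow by a factor $\Omega((\log m)^{1/8})$. The vertical-versus-horizontal isoperimetric inequality of Naor and Young shows that cuts in the Heisenberg group obey inequalities that no routing along paths can explain. By our result, this happens already in $\mathbb Z^3$. It is a consequence of an inequality for real functions on $\mathbb R^3$ that fails, by an unbounded factor, for functions with values in $\ell_\infty$.

We also show that unit capacities are a real restriction. Suppose that an $n$-vertex graph satisfies volume doubling and a Poincaré inequality for semimetrics with bounded constants, as do grids of fixed dimension and the $5$-dimensional Heisenberg groups over $\mathbb Z/q$. With unit capacities and arbitrary demands, its flow–cut gap is then $O(\sqrt{\log n\log\log n})$, and Sparsest Cut has a $(2+\varepsilon)$-approximation in randomized quasi-polynomial time. In particular, on the Heisenberg network the demands of Naor and Young maximize the flow–cut gap up to a factor $O(\sqrt{\log\log n})$.

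## 1 Introduction

Fix a connected graph $G=(V,E)$ with $n$ vertices and give every edge capacity $1$. A system of *demands* is a function $D:V\times V\to[0,\infty)$ that is positive somewhere off the diagonal. For a semimetric $\rho$ on $V$ write
$$E(\rho)=\sum_{\{x,y\}\in E}\rho(x,y),\qquad D(\rho)=\sum_{x,y\in V}D(x,y)\rho(x,y).$$
A set $\Omega\subseteq V$ defines the semimetric $\rho_\Omega(x,y)=|\mathbf 1_\Omega(x)-\mathbf 1_\Omega(y)|$, and $E(\rho_\Omega)$ is the size $|\partial\Omega|$ of its edge boundary. The value of the Sparsest Cut Problem, its linear relaxation, and the *flow–cut gap* of $G$ are
$$\mathsf{OPT}(D)=\min_{\Omega}\frac{|\partial\Omega|}{D(\rho_\Omega)},\qquad \mathsf{LP}(D)=\min_\rho\frac{E(\rho)}{D(\rho)},\qquad \mathsf{gap}(G)=\sup_D\frac{\mathsf{OPT}(D)}{\mathsf{LP}(D)}.$$
By duality, $\mathsf{LP}(D)$ is the largest multiple of the demands that can be routed simultaneously. So $\mathsf{gap}(G)$ measures how much can be lost when an isoperimetric inequality $D(\rho_\Omega)\le C|\partial\Omega|$ is proved by joining pairs of points by paths.

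Below, $a\lesssim b$ means that $a\le Cb$ for a universal constant $C$, and a subscript indicates a parameter on which $C$ may depend. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Every graph satisfies $\mathsf{gap}(G)\lesssim\log n$ [LLR95, AR98], and expanders attain this bound [LR99]. Naor and Young [NY17, NY18] obtained a gap of order $\sqrt{\log n}$ from the $5$-dimensional Heisenberg group, even for the stronger Goemans–Linial relaxation. Their network is an unweighted Cayley graph of polynomial growth, and their demands join points that differ by a central element.

Such a symmetric example cannot exist on the torus $(\mathbb Z/m)^d$. If $D$ is translation invariant, then an optimal $\rho$ can be taken to be invariant. It is then dominated by an $\ell_1$-sum of cycles with the same edge lengths, which is a nonnegative combination of cuts. Hence $\mathsf{OPT}(D)=\mathsf{LP}(D)$.

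We ask what happens when the network is kept and the demands are set free. Is noncommutativity still needed for an unbounded gap? Can other demands do much worse on the Heisenberg network?

If one could also choose the capacities, the first question would be trivial, since deleting edges from a $3$-dimensional grid produces subdivided expanders. With unit capacities every edge is paid for in $E(\rho)$, and we know of no earlier unbounded lower bound in any fixed dimension. Write $[m]^d$ for the nearest-neighbor graph on $\{1,\dots,m\}^d$.

**Theorem 1.1.** *For all $d\ge3$ and $m\ge 2$ we have $\mathsf{gap}([m]^d)\gtrsim(\log m)^{1/8}$.*

### 1.1 Networks of polynomial growth

Let $B(x,R)$ be the closed ball in the graph metric, and let $\kappa\ge2$. Call $G$ a *$\kappa$-Poincaré graph* if, for every $x\in V$, every $R>0$ and every semimetric $\rho$,
$$|B(x,2R)|\le\kappa|B(x,R)|,\qquad \sum_{z\in V}\frac1{|B(z,R)|}\sum_{y\in B(z,R)}\rho(z,y)\le\kappa R\,E(\rho).\tag{1}$$

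Routing one coordinate at a time shows that $[m]^d$ is such a graph, with $\kappa$ depending only on $d$. The second condition in (1) holds in every finite Cayley graph, because $\sum_z\rho(z,zg)\le2|g|E(\rho)$, where $|g|$ is the word length. The first holds uniformly in the quotients of a fixed group of polynomial growth with fixed generators. Indeed, if $\mathcal B_R$ are the balls of the group, then counting in the fibers of the quotient map gives $|B(x,2R)|/|B(x,R)|\le|\mathcal B_{4R}|/|\mathcal B_R|$.

**Theorem 1.2.** *Every $\kappa$-Poincaré graph with $n\ge3$ vertices satisfies $\mathsf{gap}(G)\lesssim_\kappa\sqrt{\log n\log\log n}$.*

This answers the second question. Let $\mathbb H$ be the $5$-dimensional discrete Heisenberg group, with standard generating set $S$ and central generator $Z$. By [NY17, NY18] there is a universal $\alpha$ such that every $R\in\mathbb N$ and $\phi:\mathbb H\to L_1$ satisfy
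$$\bigg(\sum_{t=1}^{R^2}\frac1{t^2}\Big(\sum_{h\in\mathcal B_R}\|\phi(hZ^t)-\phi(h)\|_1\Big)^2\bigg)^{\frac12}\lesssim\sum_{h\in\mathcal B_{\alpha R}}\sum_{s\in S}\|\phi(hs)-\phi(h)\|_1 .$$
Let $\Gamma_q$ be the Cayley graph of the reduction of $\mathbb H$ modulo a large integer $q$. Take $R=\lfloor\sqrt{q/2}\rfloor$ and $D(g,gZ^t)=t^{-3/2}$ for $1\le t\le R^2$. The above inequality for $\phi(h)=(\mathbf 1_\Omega(gh))_{g\in\Gamma_q}$, followed by Cauchy–Schwarz, gives $\mathsf{OPT}(D)\gtrsim1/\sqrt{\log q}$. The word metric gives $\mathsf{LP}(D)\lesssim1/\log q$. Together with Theorem 1.2, this yields
$$\sqrt{\log q}\lesssim\mathsf{gap}(\Gamma_q)\lesssim\sqrt{\log q\log\log q}.$$

Although flows do not determine the sparsest cut of these networks up to a constant factor, it can be approximated by other means.

**Theorem 1.3.** *Let $0<\varepsilon\le\frac12$. There is a randomized algorithm which, given a $\kappa$-Poincaré graph with $n\ge 3$ vertices, unit capacities and arbitrary demands $D$, finds with probability at least $\frac12$ a cut of ratio at most $(2+\varepsilon)\mathsf{OPT}(D)$. Its running time is $\exp((\varepsilon^{-1}\log n)^{O_\kappa(1)})$ times a polynomial in the input length.*

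The proof of Theorem 1.1 is self-contained. Theorems 1.2 and 1.3 each use one published result, which is stated in Section 1.5.

### 1.2 A Euclidean isoperimetric-type inequality

Theorem 1.1 is the discrete form of the following statement. It provides a Poincaré inequality on $\mathbb R^3$ whose best constant for $\ell_\infty$-valued functions is much larger than its best constant for real functions.

**Theorem 1.4.** *For every sufficiently large integer $K$ there are a finite absolutely continuous measure $\mu$ on $(-2,2)^3\times(-2,2)^3$ and a measurable map $U:\mathbb R^3\to\ell_\infty$, taking finitely many values, with the following properties.*

*(i) Every smooth $F:\mathbb R^3\to\mathbb R$ satisfies*
$$\int|F(p)-F(q)|\,d\mu(p,q)\lesssim\frac1{\sqrt K}\int_{[-2,2]^3}|\nabla F|.$$

*(ii) We have $\int\|U(p)-U(q)\|_\infty\,d\mu(p,q)\gtrsim1$, while $\int_{\mathbb R^3}\|U(p+w)-U(p)\|_\infty\,dp\lesssim|w|$ for every $w\in\mathbb R^3$.*

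*(iii) For $\mu$-almost every $(p,q)$, the map $U$ is constant on each of the balls of radius $\eta=e^{-2K^4}$ centered at $p$ and at $q$.*

### 1.3 From isoperimetry to the flow–cut gap

We now deduce Theorem 1.1. Since the gap is always at least $1$, we may assume that $m$ is large. Choose $K\asymp(\log m)^{1/4}$ with $m\ge20/\eta$, and put $\delta=10/m$. Identify $[m]^3$ with
$$V=w-(5,5,5)+\{\delta,2\delta,\dots,m\delta\}^3,$$
where $w\in[0,\delta)^3$, and let $\rho(p,q)=\|U(p)-U(q)\|_\infty$. By (ii) and averaging, we can choose $w$ so that $E(\rho)\lesssim\delta^{-2}$.

Let $D$ be the image of $\mu$ under rounding both points to their nearest vertices. By (iii), rounding does not change the values of $U$. Hence $D(\rho)\gtrsim1$ and $\mathsf{LP}(D)\lesssim\delta^{-2}$.

Given $\Omega\subseteq V$, apply (i) to mollifications of the indicator of the union of the cubes of side $\delta$ centered at the points of $\Omega$. In the limit we get $D(\rho_\Omega)\lesssim K^{-1/2}\delta^2|\partial\Omega|$. Therefore $\mathsf{OPT}(D)/\mathsf{LP}(D)\gtrsim\sqrt K\asymp(\log m)^{1/8}$.

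For $d>3$, place a copy of $D$ on each of the $m^{d-3}$ parallel copies of $[m]^3$, and let $\rho$ depend only on the first three coordinates. Both estimates are unchanged. ∎

### 1.4 Proof of Theorem 1.4

We first construct a piece of the cubic lattice, called the *block*, together with demands on it. A monotone cut of the block is bounded by the graph of a Lipschitz function. An orthogonality argument shows that such a cut separates little demand, provided that it avoids certain edges.

We then flatten the block by a factor $\sigma$, insert small flattened copies into its faces, and repeat this for $L$ generations. Nonmonotonicity adds up over the generations, so a cut has little of it in a typical generation. A cut could instead pass through the interiors of the flattened cells, but its cost for doing so is of first order in $\sigma$. The cost to $U$ of tilting the faces is only of second order in $\sigma$. We exploit this difference by taking $\sigma\asymp L^{-1/2}$.

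#### 1.4.1 The lattice seen along its diagonal

Identify $v\in\mathbb R^3$ with
$$(x,t)=\big((v_1-v_3,\,v_2-v_3),\ v_1+v_2+v_3\big)\in\mathbb R^2\times\mathbb R,$$
and call the $t$-direction *vertical*. The vertices of $\mathbb Z^3$ become the integer points with $t\equiv x_1+x_2\pmod 3$. An edge of *type* $k\in\{1,2,3\}$ leads upward from $(x,t)$ to $(x+u_k,t+1)$, where
$$u_1=(1,0),\qquad u_2=(0,1),\qquad u_3=(-1,-1).$$
Let $\tau(x)\in\{-1,0,1\}$ be congruent to $x_1+x_2$ modulo $3$. Every vertex can be written uniquely as $[x,i]=(x,3i+\tau(x))$ with $x\in\mathbb Z^2$ and $i\in\mathbb Z$. The vertices with a given $i$ form the $i$-th *sheet*.

For $x\in\mathbb Z^2$, the vertices above the three points $x-u_1$, $x$, $x+u_2$ form an upward path, the *helix* $\gamma_x$. It has one vertex at each integer height and three consecutive vertices in each sheet. Each edge lies on exactly one helix. A *bond* is a pair of nearest neighbors in $\mathbb Z^2$. If $e$ is one of the bonds $\{x-u_1,x\}$ and $\{x,x+u_2\}$, we put $\gamma_e=\gamma_x$.

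In the $v$-coordinates, the *cell* of a vertex $v$ is $v+[-\frac12,\frac12]^3$ and its *core* is $v+[-\frac25,\frac25]^3$. In the $(x,t)$-coordinates, the face dual to an edge of type $k$ is the graph of an affine function over a translate of a parallelogram $\Pi_k$ of area $1$, where $\Pi_3=[0,1]^2$. The gradients of these functions are
$$g_1=(-2,1),\qquad g_2=(1,-2),\qquad g_3=(1,1),\qquad\text{so that}\quad g_1+g_2+g_3=0.\tag{2}$$

The *axis* of $\gamma_x$ is the vertical line over $x+(-\frac13,\frac13)$. Let $z_t$ be its point at integer height $t$, and let $v_t$ be the vertex of $\gamma_x$ at that height. The $v$-coordinates of $z_t-v_t$ are a permutation of $(\frac13,0,-\frac13)$. Hence, in the $(x,t)$-coordinates,
$$|w|\le\tfrac1{100}\quad\Longrightarrow\quad z_t+w\in\operatorname{core}(v_t).\tag{3}$$

#### 1.4.2 The block

Put $a_j=2^{K-j}$ for $0\le j\le K$, and
$$N=3K2^K,\qquad P=6K^22^K,\qquad Q=\{0,\dots,9K2^K-1\}\times\{0,\dots,P-1\}.$$

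For each $y\in\{0,\dots,2^K\}$, let $X_y$ be an interval of integers that is a disjoint union of sets $X_{y,j}$ of size $a_j$, one for each $j$ such that $a_j$ divides $y$. Place these intervals so that $\min X_0=10$ and $\min X_{y+1}=\max X_y+5K$. Since $\sum_y|X_y|\le(K+3)2^K$, they lie in $[10,7K2^K]$. Fix a nondecreasing $\frac1{4K}$-Lipschitz function $\mathsf y:\mathbb Z\to[0,2^K]$ that equals $y$ within distance $2$ of $X_y$.

For the second coordinate, put $c_j=a_j(K^2+\frac52K(K-j))$, so that $c_{j-1}=2c_j+5Ka_j$. Let $Y_0$ be the interval of $c_0$ integers starting at $K^22^K$. Inductively, obtain $Y_j$ by deleting the middle $5Ka_j$ integers from each interval of $Y_{j-1}$. Let $Y_j^-$ and $Y_j^+$ be the unions of the remaining lower and upper parts. Then
$$Y_j^+=Y_j^-+b_j,\qquad\text{where}\quad b_j=c_j+5Ka_j\le4K^2a_j .$$

Define the set of *roads* to be
$$\mathcal R=\bigcup_{y,j}X_{y,j}\times Y_j .$$
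In particular, $X_y\times Y_K\subseteq\mathcal R$ for every $y$. For $1\le j\le K$ let
$$\varphi_j(x)=\min\Big\{K\operatorname{dist}\big(\mathsf y(x_1),2a_j\mathbb Z\big),\ \big(Ka_j+\tfrac12-\tfrac14\operatorname{dist}(x_2,Y_j^+)\big)_+\Big\}.$$
This function is $\frac14$-Lipschitz for the $\ell_\infty$ metric on $\mathbb Z^2$.

Moreover, $\varphi_j$ is constant on the $\ell_\infty$-ball of radius $2$ about any point $x\in X_{y,l}\times Y_l$. Indeed, the first term of the minimum is constant on this ball, is at most $Ka_j$, and vanishes if $l<j$. If $l\ge j$, then $x_2\in Y_j$. In that case the second term is at least $Ka_j$ on the ball when $x_2\in Y_j^+$, and vanishes on the ball when $x_2\in Y_j^-$.

The roads and the supports of the $\varphi_j$ lie in $Q$, at distance at least $5$ from its complement. Extend them periodically, with period rectangle $Q$. Both periods are divisible by $3$, so they preserve the lattice and its sheets. Let $\chi(x)=0$ if $x$ is within $\ell_\infty$-distance $1$ of $\mathcal R$, and $\chi(x)=1$ otherwise. At the vertex $[x,i]$ define
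$$\theta=i+\tfrac13\chi(x)\tau(x),\qquad\Theta=\min\{N,\theta_+\},\qquad\Phi_j=\min\{\varphi_j(x),\,\Theta,\,N-\Theta\},$$
and put $\Phi=(\Phi_1,\dots,\Phi_K)$.

**Lemma 1.5.** *If an edge leads upward from $v$ to $v'$, then $\|\Phi(v')-\Phi(v)\|_\infty\le\Theta(v')-\Theta(v)$.*

*Proof.* Let $v,v'$ lie above $x,x'$. If the edge joins two sheets, then $\theta$ increases by at least $\frac13$. If it lies in one sheet, then $\theta$ increases by $\chi(x)/3$ or by $\chi(x')/3$. So either the increase is at least $\frac13$, or it is zero and $x,x'$ are within distance $2$ of a common point of $\mathcal R$. In both cases $|\varphi_j(x')-\varphi_j(x)|\le\theta(v')-\theta(v)$.

This proves the lemma when both values of $\Theta$ lie in $(0,N)$. Otherwise $\Phi_j$ vanishes at one endpoint, and at the other it is at most $\min\{\Theta,N-\Theta\}\le\Theta(v')-\Theta(v)$. ∎

Call an edge *null* if $\Theta$ has the same value at its two endpoints. The following edges are null:

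- every edge with both endpoints in the sheets $i\le-1$, or with both in the sheets $i\ge N+1$;
- for $x\in\mathcal R$, every edge of $\gamma_x$ that lies in a single sheet.

The *block* is the union of the helices $\gamma_x$ with $x\in Q$, truncated to the sheets $-P\le i\le N+P$.

For $1\le j\le K$, a *$j$-pair* is a pair $(x,x')$ with
$$x_1\in X_{y,j}\ \text{ for an odd multiple $y$ of $a_j$},\qquad x_2\in Y_K\cap Y_j^-,\qquad x'=x+b_ju_2 .$$
Its *weight* is $1/(Ka_j)$. Each point of $Q$ belongs to at most one pair. For a map $f$ from the block to a normed space, define
$$\operatorname{Dem}(f)=\sum_{j=1}^K\frac1{Ka_j}\sum_{j\text{-pairs }(x,x')}\ \sum_{i=N/3}^{2N/3}\big\|f[x,i]-f[x',i]\big\|.$$
In each term of this sum we have $\Phi_j[x,i]=0$ and $\Phi_j[x',i]=Ka_j$. There are $K^24^{K-1}$ pairs for each $j$, and $|Q|=54K^34^K$. Hence, for the $\ell_\infty$ norm,
$$\operatorname{Dem}(\Phi)\gtrsim N|Q|.\tag{4}$$

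#### 1.4.3 An inequality on the block

Let $f$ be a real function on the block and let $\gamma$ be one of its truncated helices. Let $\operatorname{var}(\gamma)$ be the sum of $|f(v)-f(v')|$ over the edges of $\gamma$, and let $\operatorname{nul}(\gamma)$ be the same sum over its null edges. Measure the nonmonotonicity of $f$ along $\gamma$ by the *excess*
$$\operatorname{exc}(\gamma)=\operatorname{var}(\gamma)-|f(\text{last vertex of }\gamma)-f(\text{first vertex of }\gamma)|.$$
Denote the sums of these quantities over the helices of the block by $\operatorname{Var}(f)$, $\operatorname{Nul}(f)$ and $\operatorname{Exc}(f)$.

**Proposition 1.6.** *Every real function $f$ on the block satisfies*
$$\operatorname{Dem}(f)\lesssim\frac{\operatorname{Var}(f)}{\sqrt K}+K\big(\operatorname{Exc}(f)+\operatorname{Nul}(f)\big).$$

*Proof.* All four quantities are linear combinations of terms $|f(v)-f(v')|$. By integrating over level sets, we may therefore assume that $f$ takes values in $\{0,1\}$.

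For $x\in Q$ put $f_x=(f[x,i])_{i=-P}^{N+P}$ and $H(x)=\|f_x\|_1$. If $e=\{x,x'\}\subseteq Q$ is a bond, then $\gamma_e$ joins $[x,i]$ to $[x',i]$ inside the $i$-th sheet. Thus
$$|H(x)-H(x')|\le\|f_x-f_{x'}\|_1\le\begin{cases}\operatorname{var}(\gamma_e)&\text{always},\\ \operatorname{nul}(\gamma_e)&\text{if }e\subseteq\mathcal R.\end{cases}\tag{5}$$
Join the two points of each pair by a segment. A bond lies on at most $b_j$ such segments, all with the same $j$. Hence
$$\text{the pairs whose segments contain a given bond have total weight at most }4K.\tag{6}$$

*Step 1: the ends of the helices.* Among the $P$ sheets with $i>N$, choose one in which $f$ changes along at most $\operatorname{Nul}/P$ edges. For this $i$, the function $x\mapsto f[x,i]$ changes along at most $2\operatorname{Nul}/P$ bonds of $Q$. Both sides of $Q$ are at most $P$. By the Poincaré inequality on a rectangle, this function therefore equals a constant $\alpha^+\in\{0,1\}$ outside a set of $O(\operatorname{Nul})$ points.

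All higher edges are null, so all but $O(\operatorname{Nul})$ helices end with the value $\alpha^+$. Likewise, all but $O(\operatorname{Nul})$ helices begin with a common value $\alpha^-$. Replacing $f$ by $1-f$ if necessary, assume that $\alpha^-=0$.

If $\alpha^+=0$, then $\operatorname{Var}\lesssim\operatorname{Exc}+\operatorname{Nul}$. Since (5) and (6) give $\operatorname{Dem}\lesssim K\operatorname{Var}$, we are done in this case.

Assume from now on that $\alpha^+=1$. Let $\operatorname{des}(\gamma)$ count the edges of $\gamma$ along which $f$ descends from $1$ to $0$, and let $\operatorname{Des}$ be the total over all helices. Recalling that $\operatorname{Nul}\le\operatorname{Var}$, we have
$$|Q|\lesssim\operatorname{Var},\qquad\operatorname{Des}\lesssim\operatorname{Exc}+\operatorname{Nul},\qquad\operatorname{var}(\gamma)\le1+2\operatorname{des}(\gamma).\tag{7}$$

*Step 2: passing to the function $H$.* We claim that every pair satisfies
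$$\|f_x-f_{x'}\|_1\le|H(x)-H(x')|+6\sum_{e}\operatorname{des}(\gamma_e),\tag{8}$$
where $e$ ranges over the bonds of its segment.

If $\operatorname{des}(\gamma_e)\ge1$, then $\operatorname{var}(\gamma_e)\le3\operatorname{des}(\gamma_e)$. So (8) follows from (5) if every $\gamma_e$ has a descent. Otherwise, let $p$ and $q$ be the first and last points of the segment that belong to a bond $e$ with $\operatorname{des}(\gamma_e)=0$. The sequences $f_p$ and $f_q$ are nondecreasing, so $\|f_p-f_q\|_1=|H(p)-H(q)|$. Therefore
$$\|f_x-f_{x'}\|_1\le|H(x)-H(x')|+2\|f_x-f_p\|_1+2\|f_q-f_{x'}\|_1 .$$
The helix of every bond before $p$ or after $q$ has a descent, and (8) follows.

By (6), (7) and (8), it remains to prove that
$$\sum_{j=1}^K\sum_{j\text{-pairs}}\frac{|H(x)-H(x')|}{Ka_j}\lesssim\frac{|Q|}{\sqrt K}+\operatorname{Des}+K\operatorname{Nul}.\tag{9}$$

*Step 3: second differences.* Suppose that $x_1$ is the $k$-th element of $X_{y,j}$, where $y$ is an odd multiple of $a_j$. Let $x^\pm$ be obtained from $x$ by replacing $x_1$ with the $k$-th element of $X_{y\pm a_j,\,j-1}$. Put
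$$\beta(x)=H(x^+)-2H(x)+H(x^-).$$
For a $j$-pair $(x,x')$ we have
$$2|H(x)-H(x')|\le|\beta(x)|+|\beta(x')|+\sum_\pm|H(x^\pm)-H(x'^{\pm})|.$$
The coordinates $x_2$ and $x_2'$ lie in the same interval of $Y_{j-1}$, so the segment from $x^\pm$ to $x'^\pm$ lies in $\mathcal R$. Each integer occurs as $x_1^\pm$ for at most two values of $x_1$, both with the same $j$. Hence, by (5) and the count that gave (6), the last sum contributes $O(K\operatorname{Nul})$ to (9).

*Step 4: orthogonality.* Fix $x_2\in Y_K$. Let $\operatorname{Des}'$ and $\operatorname{Nul}'$ be the contributions to $\operatorname{Des}$ and $\operatorname{Nul}$ of the helices $\gamma_x$ with this second coordinate. For $0\le y<2^K$ put
$$J(y)=H(\min X_{y+1},x_2)-H(\max X_y,x_2).$$
By (5) and (7), we can write $J=J'+J''$ with $\|J'\|_\infty\le5K$ and $\|J''\|_1\le2\operatorname{Des}'$.

Let $\nu_y$ be the variation of $H$ along $X_y\times\{x_2\}$. These sets lie in $\mathcal R$, so $\sum_y\nu_y\le\operatorname{Nul}'$. For an odd multiple $y$ of $a_j$, consider the Haar function $\psi_{j,y}=\mathbf 1_{[y,y+a_j)}-\mathbf 1_{[y-a_j,y)}$. Each of the $a_j$ points $x_1\in X_{y,j}$ satisfies
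$$|\beta(x_1,x_2)|\le|\langle J,\psi_{j,y}\rangle|+\sum_{|y'-y|\le a_j}\nu_{y'}.$$
The functions $\psi_{j,y}$ are orthogonal, and their squared $\ell_2$ norms sum to $K2^K$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_{j,y}\ \sum_{x_1\in X_{y,j}}\frac{|\beta(x_1,x_2)|}{Ka_j}\le\frac{\sqrt{K2^K}\,\|J'\|_2}{K}+\|J''\|_1+2\operatorname{Nul}'\le5\sqrt K\,2^K+2\operatorname{Des}'+2\operatorname{Nul}'.$$
Summing over the $K^22^K$ values of $x_2\in Y_K$ gives (9). ∎

#### 1.4.4 Walls and rooms

Set
$$L=K^3,\qquad\sigma=\frac1{4\sqrt L},\qquad r=4^{-K}.$$
Note that $LPr\to0$ as $K\to\infty$.

Write points of $\mathbb R^3$ as $(\xi,z)\in\mathbb R^2\times\mathbb R$. A *wall* $W$ of generation $l$ will be the graph of an affine function $h$ with $|\nabla h|\le1$ over a translate $\Pi_W$ of one of the parallelograms $r^l\Pi_k$. Let $\Pi'_W$ be the interior of $\Pi_W$, shrunk about its center by the factor $1-1/L$. With $s=r^{l+1}$, the *chart* and the *room* of $W$ are
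$$T_W(x,t)=\big(sx,\ h(sx)+\sigma st\big),\qquad B_W=\big\{(\xi,z):\ \xi\in\Pi_W',\ |z-h(\xi)|<10P\sigma s\big\}.$$
The chart preserves vertical lines. It maps a face of type $k$ to a graph with gradient $\nabla h+\sigma g_k$ over a translate of $s\Pi_k$.

The only wall of generation $0$ is $[0,1]^2\times\{0\}$. If $W$ has generation $l<L-1$, its *children* are the images under $T_W$ of the faces that satisfy three conditions:

- the dual edge is not null;
- both adjacent cells are mapped into $B_W$;
- $|\nabla h+\sigma g_k|\le1$, where $k$ is the type of the face.

These children are the walls of generation $l+1$. Walls of generation $L-1$ have no children.

Pull the room of a child back by $T_W$. It consists of points within vertical distance $10Pr$ of the shrunken face. Suppose that the face is dual to the edge from $0$ to the $k$-th basis vector. In the $v$-coordinates, the room then lies in the box
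$$|v_k-\tfrac12|<\tfrac1{10L},\qquad|v_{k'}|<\tfrac12-\tfrac1{4L}\quad(k'\ne k).$$
This box lies in the two cells adjacent to the face. Boxes of different faces are disjoint. They stay at distance at least $\frac1{20}$ from all cores, and they miss the convex hull of the two cores of every null edge.

It follows that rooms of the same generation are disjoint. The *free parts*
$$B_W^\circ=B_W\setminus\bigcup_{W'\text{ child of }W}B_{W'}$$
of all the rooms, of all generations, are disjoint as well.

**The map $U$.** Let $\mathbf e_0$ and $\mathbf e_{l,j}$, for $0\le l<L$ and $1\le j\le K$, be distinct coordinate vectors of $\ell_\infty$. Start with $U_0=\mathbf 1_{[0,1]^3}\mathbf e_0$. Inductively, in the room of a wall $W$ of generation $l$, the map $U_l$ has a constant value $U^-$ below $W$ and a constant value $U^+$ above $W$. Put $\lambda_W=\|U^+-U^-\|_\infty$. Let $U_{l+1}=U_l$ outside the rooms of generation $l$. On the intersection of $B_W$ with the image of the cell of $v$, let
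$$U_{l+1}=U^-+\frac{\Theta(v)}N(U^+-U^-)+\frac{\lambda_W}N\sum_{j=1}^K\Phi_j(v)\,\mathbf e_{l,j}.\tag{10}$$
Finally, put $U=U_L$.

The coordinates $\mathbf e_{l,j}$ do not occur in $U^\pm$. So, by Lemma 1.5, the jump of (10) across the face dual to an upward edge from $v$ to $v'$ has norm exactly
$$\lambda_W\,\frac{\Theta(v')-\Theta(v)}N.\tag{11}$$
Almost every vertical line meets the cells along an upward path of the lattice. Along such a line, (10) goes from $U^-$ near the floor of $B_W$ to $U^+$ near its ceiling, with total variation $\lambda_W$. Thus the variation along almost every vertical line is the same for $U_{l+1}$ as for $U_l$. Its integral over $\xi\in\mathbb R^2$ remains equal to $2$.

Call $\lambda_W|\Pi_W|$ the *mass* of $W$, where $|\Pi_W|$ denotes area. Let $M_l$ be the total mass of generation $l$. The preceding paragraph shows that $M_l\le2$.

Call a period translate of $Q$ *interior* to $W$ if its $10$-neighborhood lies in $s^{-1}\Pi_W'$. Since $1/r\ge LP$, the number of interior translates is at least
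$$\big(1-O(1/L)\big)\frac{|\Pi_W|}{s^2|Q|}.\tag{12}$$

**Lemma 1.7.** *We have $M_l\gtrsim1$ for $0\le l<L$.*

*Proof.* Modulo the periods, the edges of type $k$ form $|Q|/3$ lines, one through each vertex of height $0$. Along each line $\Theta$ increases by $N$. By (11) and (12), if $|\nabla h+\sigma g_k|\le1$, then the children of $W$ of type $k$ carry at least a fraction $\frac13(1-O(1/L))$ of the mass of $W$.

Let $k_1,k_2,\dots$ be independent and uniform in $\{1,2,3\}$. We obtain
$$M_l\ge\big(1-O(1/L)\big)^l\cdot\Pr\Big[\max_{i\le l}\ \sigma|g_{k_1}+\dots+g_{k_i}|\le1\Big].$$
By (2), the steps have mean zero and mean square $4$. Kolmogorov's maximal inequality shows that the probability is at least $1-4\sigma^2L=\frac34$. ∎

**The measure $\mu$.** For each wall $W$ and each translate of $Q$ interior to it, take the corresponding translate of the block. Call these the *blocks of $W$*. For each term $\omega\|f(v)-f(v')\|$ in the sum $\operatorname{Dem}$ of such a block, spread mass $\omega s^2/L$ uniformly over
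$$T_W(\operatorname{core}(v))\times T_W(\operatorname{core}(v')).$$
Let $\mu$ be the sum of all these measures.

*Proof of (ii) and (iii).* Later generations do not change (10) near the cores. The map $T_W^{-1}$ is $O(1/(\sigma r^L))$-Lipschitz, and $\eta/(\sigma r^L)\to0$. This gives (iii).

By (4), (10), (12) and Lemma 1.7,
$$\int\|U(p)-U(q)\|_\infty\,d\mu\gtrsim\sum_W\frac{s^2}L\cdot\frac{|\Pi_W|}{s^2|Q|}\cdot\frac{\lambda_W}N\cdot N|Q|=\frac1L\sum_{l<L}M_l\gtrsim1 .$$

The map $U$ is constant on the pieces of a finite polyhedral partition. For the second assertion of (ii), it therefore suffices to bound the integral of the norm of its jump with respect to area.

The nonvertical pieces of the jump set have slope at most $2$. Since the vertical variation integrates to $2$, they contribute at most $2\sqrt5$. The vertical pieces lie on the sides of the unit cube, which contribute $4$, and on the sides of the rooms. The sides of $B_W$ have area $O(Pr|\Pi_W|)$, and by (10) the jump across them is at most $\lambda_W$. Their total contribution is $O(Pr\sum_lM_l)=O(LPr)=O(1)$. ∎

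#### 1.4.5 Summing over the walls

It remains to prove (i). Fix a smooth $F$ and put $I=\int_{[-2,2]^3}|\nabla F|$.

For $\xi\in\Pi'_W$, let $\Delta_W(\xi)$ be the absolute difference between the values of $F$ on the ceiling and on the floor of $B_W$ over $\xi$. Set $\Delta_W=0$ elsewhere. Define
$$e_W(\xi)=\int_{\{z:\,(\xi,z)\in B_W^\circ\}}|\partial_zF|\,dz+\sum_{W'\text{ child of }W}\Delta_{W'}(\xi)-\Delta_W(\xi).$$
Then $e_W\ge0$. Moreover, if $p_0,\dots,p_k\in B_W^\circ$ lie in increasing order on the vertical line over $\xi$, then
$$\sum_{i=1}^k|F(p_i)-F(p_{i-1})|-|F(p_k)-F(p_0)|\le e_W(\xi).\tag{13}$$
Indeed, adjoining the floor and ceiling points to the sequence cannot decrease the left side. After that, the sum of the increments is at most the sum of the first two terms of $e_W(\xi)$.

Put
$$\mathcal V_W=\int_{B_W}|\nabla F|,\qquad\mathcal C_W=\int_{B_W^\circ}|\nabla F|,\qquad\mathcal E_W=\int_{\mathbb R^2} e_W .$$
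The disjointness of the rooms of one generation, the disjointness of all free parts, and the telescoping of the terms $\Delta_W$ give
$$\sum_W\mathcal V_W\le LI,\qquad\sum_W\mathcal C_W\le I,\qquad\sum_W\mathcal E_W\le I.\tag{14}$$

Fix $W$ and let $\widetilde F=F\circ T_W$. For a vertex $v$ of a block of $W$, let $f(v)$ be the mean of $\widetilde F$ on the core of $v$, and let $o(v)$ be the mean of $|\widetilde F-f(v)|$ on that core.

By the Poincaré inequality on a fixed convex body, $o(v)$ is bounded by a constant multiple of the integral of $|\nabla\widetilde F|$ over the core. For a null edge, $|f(v)-f(v')|$ is similarly bounded by the integral over the convex hull of the two cores. These sets have bounded overlap and lie in $T_W^{-1}(B_W^\circ)$. The chart is $O(s)$-Lipschitz and has Jacobian $\sigma s^3$. With sums ranging over the blocks of $W$ and their vertices, we conclude that
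$$s^2\sum_vo(v)+s^2\sum_{\text{blocks}}\operatorname{Nul}(f)\lesssim\frac{\mathcal C_W}\sigma.\tag{15}$$

Next, consider a helix of one of these blocks, and use the notation of (3). For $|w|\le\frac1{100}$, the points $T_W(z_t+w)$ lie on one vertical line and belong to $B^\circ_W$, so (13) applies to them. The mean over $w$ of $|\widetilde F(z_t+w)-f(v_t)|$ is $O(o(v_t))$. The tubes of radius $\frac1{100}$ about the axes of different helices are disjoint. Averaging (13) over $w$, summing over the helices and using (15), we get
$$s^2\sum_{\text{blocks}}\operatorname{Exc}(f)\lesssim\mathcal E_W+\frac{\mathcal C_W}\sigma.\tag{16}$$
In the same way, bounding the sum of the increments by the variation of $F$ along the vertical segment of $B_W$ gives
$$s^2\sum_{\text{blocks}}\operatorname{Var}(f)\lesssim\mathcal V_W+\frac{\mathcal C_W}\sigma.\tag{17}$$

Each vertex occurs in at most one term of $\operatorname{Dem}$, and the weights are at most $1$. So the contribution of $W$ to $L\int|F(p)-F(q)|\,d\mu$ is at most
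$$s^2\sum_{\text{blocks}}\operatorname{Dem}(f)+s^2\sum_vo(v)\lesssim\frac{\mathcal V_W}{\sqrt K}+K\mathcal E_W+\frac K\sigma\,\mathcal C_W ,$$
by Proposition 1.6 and (15)–(17). Sum over $W$ and apply (14). Since $L=K^3$ and $1/\sigma=4K^{3/2}$,
$$\int|F(p)-F(q)|\,d\mu\lesssim\Big(\frac1{\sqrt K}+\frac KL+\frac K{\sigma L}\Big)I\lesssim\frac I{\sqrt K}.$$
This completes the proof of Theorem 1.4. ∎

### 1.5 Random quotients of small treewidth

For a partition $\mathcal Q$ of $V$, let $G/\mathcal Q$ be the multigraph obtained by identifying each part to a vertex. Theorems 1.2 and 1.3 both follow from the next statement.

**Theorem 1.8.** *Let $G$ be a $\kappa$-Poincaré graph with $n\ge3$ vertices, and let $0<\varepsilon\le\frac12$. One can sample in polynomial time a partition $\mathcal Q$ of $V$ and a map $\pi:V\to V$, constant on each part, with the following properties.*

*(a) The treewidth of $G/\mathcal Q$ is at most $(\varepsilon^{-1}\log n)^{O_\kappa(1)}$.*

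*(b) Every $x\in V$ satisfies $\Pr[\pi(x)\ne x]\le\varepsilon$.*

*(c) Every semimetric $\rho$ on $V$ satisfies $\ \mathbb E\sum_{\{x,y\}\in E}\big(\rho(\pi(x),\pi(y))-\rho(x,y)\big)_+\le\varepsilon E(\rho)$.*

*Proof.* Constants in this proof may depend on $\kappa$. By (1), the degrees of $G$ are bounded.

For $i\ge1$, fix an ordered maximal set of *centers* with pairwise distances greater than $2^i$. Choose independent radii $R_i$, uniform in $[2^i,2^{i+1}]$. Assign each vertex to the first center within distance $R_i$ of it. This defines a partition $\mathcal P_i$ into clusters of diameter at most $2^{i+2}$, which is trivial once $2^i\ge n$. Every $A\subseteq V$ satisfies
$$\Pr[\mathcal P_i\text{ splits }A]\lesssim2^{-i}\operatorname{diam}(A).\tag{18}$$
Indeed, we may assume that $\operatorname{diam}(A)\le2^i$. Only $O(1)$ centers are then within reach of $A$. For each of them, the radii for which its ball meets $A$ without containing it form an interval of length at most $\operatorname{diam}(A)$.

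Choose an integer $k\ge1$ with $2^k\asymp C\varepsilon^{-1}\log n$, where $C$ is a large constant. Mark the cluster of $\mathcal P_i$ with center $c$ if $\mathcal P_{i+k}$ splits $B(c,2^{i+3})$. The *rank* of a vertex is the largest $i\ge1$ for which its cluster in $\mathcal P_i$ is marked, and is $0$ if there is no such $i$. All ranks are at most $\log_2n$.

Vertices of rank $0$ are singletons of $\mathcal Q$ and are fixed by $\pi$. For $i\ge1$, the vertices of rank $i$ in one cluster of $\mathcal P_i$ form a part. The map $\pi$ sends this part to an independent uniformly random point of $B(c,2^i)$, where $c$ is the center of the cluster.

*Proof of (b).* Let $\mathcal S_i(x)$ be the event that $\mathcal P_{i+k}$ splits $B(x,2^{i+4})$. By (18), its probability is $O(2^{-k})$. It occurs whenever $x$ or a neighbor of $x$ has rank $i\ge1$. Summing over $i$ gives (b).

*Proof of (c).* An edge $\{x,y\}$ contributes only if its endpoints lie in different parts and the larger of their ranks is some $i\ge1$. In that case $\mathcal P_i$ splits $\{x,y\}$ and $\mathcal S_i(x)$ occurs. These two events are independent, so this has probability $O(2^{-i-k})$.

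The contribution of the edge is at most $\rho(x,\pi(x))+\rho(y,\pi(y))$. Let $A_l(x)$ be the mean of $\rho(x,\cdot)$ on $B(x,2^{l+2})$. By doubling, the expected contribution given the partitions is $O(\sum_{l=1}^i(A_l(x)+A_l(y)))$. By (1), the expectation in (c) is therefore at most a constant multiple of
$$\sum_{1\le i\le\log_2n}2^{-i-k}\sum_{l=1}^i2^lE(\rho)\lesssim2^{-k}(\log n)E(\rho).$$

*Proof of (a).* For $0\le j\le\lceil\log_2n\rceil$, let $\mathcal A_j$ be the common refinement of the partitions $\mathcal P_l$ with $l>j+k$. The pairs $(j,A)$ with $A\in\mathcal A_j$ form a tree under inclusion. Put in the bag of $(j,A)$ every part of $\mathcal Q$ of rank at least $j$ whose $1$-neighborhood meets $A$. The two endpoints of any edge of $G/\mathcal Q$ then share a bag with $j=0$.

Let $x$ belong to a part of rank $i$. For every $i'>i$, the cluster of $x$ in $\mathcal P_{i'}$ is unmarked, so $\mathcal P_{i'+k}$ does not split $B(x,2^{i'+2})$. This ball contains the $1$-neighborhood of the part. Hence that neighborhood lies in a single $A\in\mathcal A_i$, and the bags containing the part form a subtree rooted at $(i,A)$. We have thus obtained a tree decomposition.

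A set in $\mathcal A_j$ has diameter at most $2^{j+k+3}$. By doubling, its bag contains at most $\kappa^{O(k)}$ parts of each rank $i\ge j$. So the bags have size at most $\kappa^{O(k)}\log n$. ∎

*Proof of Theorem 1.2.* We use the following result of Kamma and Krauthgamer [KK17], which builds on [KLMN05] (see also [AFGN18, Table 1]). The shortest-path metric of a weighted graph with at most $n$ vertices and treewidth at most $w$ embeds into Hilbert space with distortion $O(\sqrt{\log n\cdot\log(w\log n)})$.

Let $\rho$ attain $\mathsf{LP}(D)$. Apply Theorem 1.8 with $\varepsilon=\frac14$, and put $\rho^\pi(x,y)=\rho(\pi(x),\pi(y))$. Then $\mathbb E\,E(\rho^\pi)\le\frac54E(\rho)$ and $\mathbb E\,D(\rho^\pi)\ge\frac12D(\rho)$. So some outcome satisfies $E(\rho^\pi)/D(\rho^\pi)\le\frac52\mathsf{LP}(D)$.

Give the edges of $G/\mathcal Q$ the lengths $\rho^\pi$, and contract those of length zero. The resulting shortest-path metric agrees with $\rho^\pi$ on edges and dominates it on all pairs. By (a), it embeds into Hilbert space with distortion $O_\kappa(\sqrt{\log n\log\log n})$. A finite Hilbertian metric is a nonnegative combination of cut semimetrics. One of these cuts has ratio $O_\kappa(\sqrt{\log n\log\log n})\,\mathsf{LP}(D)$. ∎

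*Proof of Theorem 1.3.* Gupta, Talwar and Witmer [GTW13, Theorem 1.1] give a $2$-approximation for Sparsest Cut, with arbitrary capacities and demands, that runs in time $n^{O(w)}$ when the graph of capacities has treewidth $w$. Sample $\mathcal Q$ with parameter $\varepsilon'=\varepsilon/100$, and run their algorithm on $G/\mathcal Q$ with the induced demands.

Let $\Omega$ be an optimal cut of $G$. Then $\pi^{-1}(\Omega)$ is a union of parts. By (b), (c) and Markov's inequality, with probability at least $\frac12$ its boundary has size at most $(1+4\varepsilon')|\partial\Omega|$ and it separates demand at least $(1-8\varepsilon')D(\rho_\Omega)$. In that event the output is within a factor $2(1+4\varepsilon')/(1-8\varepsilon')\le2+\varepsilon$ of the optimum. ∎

### 1.6 Historical overview and directions for further research

**Lower bounds.** The principle that nonmonotonicity of a cut is summable over scales is due to Cheeger and Kleiner [CK10] and to Lee and Raghavendra [LR10]. It was made quantitative for the Heisenberg group in [CKN11]. Our walls and rooms are a geometric form of the edge replacement of [LR10]. In an abstract graph a cut cannot pass through a vertex. In $\mathbb R^3$ it can pass through a cell, and the flattening in Section 1.4.4 is designed to make this expensive while keeping the variation of $U$ bounded. The underlying fact that small tilts add in squares is familiar from Jones's traveling salesman theorem [Jon90].

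Proposition 1.6 follows the idea of Naor and Young [NY17, NY18] of deriving an $L_1$ estimate for sets from an $L_2$ estimate for Lipschitz graphs. Its orthogonality argument is of the kind that bounds the Euclidean distortion of the diamond and Laakso graphs [NR03, Laa02]. Lee and Sidiropoulos [LS11] combined diamonds with planar geometry to obtain doubling spaces of large $L_1$ distortion.

Semmes [Sem96] and Laakso [Laa02] realized poorly embeddable spaces inside conformal deformations of Euclidean space. They obstruct maps that are Lipschitz everywhere, whereas Theorem 1.1 must obstruct maps for which only the total variation is controlled. Sobolev-type inequalities on grids also give distortion bounds for transportation cost spaces [GORY26]. Those inequalities involve general linear functionals, while a flow–cut gap requires two-point differences.

**Upper bounds.** Theorem 1.8 is modeled on Arora's portals [Aro98] and on Talwar's embeddings of doubling metrics into graphs of small treewidth [Tal04], and it uses standard random ball partitions. Those embeddings preserve one fixed metric. Theorem 1.8 fixes the capacities and controls every semimetric.

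For general networks, the best known polynomial-time approximation ratio for Sparsest Cut is $O(\sqrt{\log n})$ [CNR25], and a recent preprint [OAI26] shows that every constant ratio is NP-hard. The closest precedent for Theorem 1.3 is the quasi-polynomial $(2+\varepsilon)$-approximation for planar graphs of Cohen-Addad, Gupta, Klein and Li [CGKL21].

**Open questions.** For fixed $d\ge3$ and $m\ge3$ we have shown that
$$(\log m)^{1/8}\lesssim\mathsf{gap}([m]^d)\lesssim_d\sqrt{\log m\log\log m}.$$
We do not know the correct exponent. Our lower bound concerns the linear relaxation only, and we do not know whether the Goemans–Linial relaxation has bounded integrality gap on $[m]^d$ with unit capacities. It would also be interesting to remove the factor $\sqrt{\log\log n}$ from Theorem 1.2, which would make the vertical demands on the Heisenberg network extremal up to a constant factor.
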